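# Confidence Cannot Be Boosted in Efficient Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial-time PAC learner that succeeds with probability 2/3 can be made to succeed with overwhelming probability. We show that this fails for learners that output a sampler. Under the decisional Diffie–Hellman (DDH) assumption, for every $m\ge2$ there is a class of distributions that is learned exactly, from one observation, with probability $1-1/m$, while no polynomial-time learner reaches any fixed total variation error below $1/m$ with noticeably higher probability. The threshold is sharp, and mixing independent runs is an optimal booster at every confidence level. The same construction shows that efficient learnability is not closed under unions, and that consensus sampling is impossible without likelihoods, even given the code of the models. We then turn to latent-variable models whose encoders have variational gap $\Gamma$. A median of lifted measures boosts their confidence at accuracy $\varepsilon$ in time $\exp(O(\Gamma/\varepsilon))$, up to polynomial factors. If DDH is exponentially hard, time $\exp(\Omega(\Gamma/\varepsilon))$ is necessary.

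## 1 Introduction

Learning to generate is a basic task in statistics and machine learning. In the formulation of Kearns et al. (1994), a learner sees independent draws from an unknown distribution and returns a *generator*, a randomized circuit whose output has nearly the same law. The generator need not report probabilities. The formulation therefore covers adversarial networks, simulators, and language models whose answers follow hidden reasoning.

Learning guarantees are often proved with a constant success probability, on the understanding that the constant is immaterial. For classification this is a theorem of Haussler et al. (1991): repeat the learner and validate on fresh data. For distributions, the analogous step is hypothesis selection (Devroye and Lugosi, 2001). Its efficient implementations need more than samplers. For instance, Daskalakis and Kamath (2014) compare the densities of the candidates, De et al. (2015) use approximate evaluators, and Aamand et al. (2026) use density queries. Similarly, Chewi et al. (2025) raise the confidence of a density estimator by taking a median of estimated densities.

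A second approach avoids validation. It trains on disjoint subsets and returns a median of the results in a suitable metric (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). Minsker et al. (2017) developed this approach for probability measures. Building on Vyas et al. (2023), Kalai et al. (2025) gave a related *consensus sampler*, which inherits the safety of an unknown majority of generative models. Again some access is assumed. Medians use distances between candidates, and consensus sampling uses their probabilities.

This leaves a question that, to our knowledge, has remained unanswered: *if a class has a polynomial-time generator learner with success probability 2/3, does it have one with success probability 0.99?*

Existing hardness results do not decide it. The classes of Kearns et al. (1994) and Sweke et al. (2021) are built from pseudorandom functions, and are already hard at constant confidence. Comparing the laws of two circuits is complete for statistical zero knowledge (Sahai and Vadhan, 2003), but this obstructs only boosters that identify a good candidate. A booster may write a new circuit that combines the candidates without knowing which are good, as one computes a majority under homomorphic encryption. It may also discard the candidates and use more data.

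We answer the question negatively, and identify additional structure that restores boosting. Our contributions are the following.

- **Impossibility, with a sharp threshold.** Under DDH, a failure probability of $1/m$ cannot be noticeably reduced at any accuracy below $1/m$. At any accuracy above $1/m$, it can be made exponentially small (Theorem 4 and Proposition 1). The lower bound covers all polynomial-size classical learners, with no restriction on the form of their output.

- **Optimality of mixing.** On our classes, no efficient learner does better than a mixture of the candidates with blindly chosen weights (Theorem 6). This determines the trade-off between accuracy and confidence, up to arbitrarily small changes of the parameters. Each success probability defines a different notion of learnability (Theorem 5).

- **Unions and consensus.** The union of two efficiently learnable classes need not be efficiently learnable (Corollary 7). The likelihoods used by Kalai et al. (2025) cannot be replaced by the models' code, even if all safe models have the same law (Corollary 8).

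- **The cost of a variational gap.** Approximate encoders can replace likelihoods, both for boosting and for consensus sampling (Theorem 10 and Corollary 11). The cost of boosting is exponential in the ratio of the variational gap to the accuracy, and this dependence is optimal under exponential DDH (Theorem 12).

A computational assumption is unavoidable. By Proposition 3, an unconditional version of Theorem 4 would imply $\mathsf P\ne\mathsf{NP}$.

### 1.1 Outline

Section 2 sets up the model and describes what the two classical aggregation rules achieve. Section 3 presents the hard classes and the impossibility results. Section 4 treats models with encoders, and Section 5 concludes. The proofs are in the appendices.

### 1.2 Notation

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. Logarithms are natural, and $x_+=\max(x,0)$. The size parameter is $\lambda$, and $\mathrm{negl}(\lambda)$ denotes a function that is eventually smaller than every inverse polynomial. For a probability vector $w$ and an index set $B$, let $w(B)=\sum_{i\in B}w_i$.

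Randomized circuits may toss coins with any rational bias that they compute. This makes uniform sampling from $\mathbb Z_q$ exact. Using fair coins instead changes output laws by at most $2^{-\lambda}$, at polynomial cost.

In a cyclic group of prime order $q$ generated by $g$, we write $[x]=g^x$, and apply this coordinatewise to vectors. Given $[s]$ and a vector $h$, one can compute $[\langle h,s\rangle]$ without knowing $s$. We put $\mathbb Z_q^*=\mathbb Z_q\setminus\{0\}$.

## 2 Learning with a Generator

### 2.1 Model Setup

A *class* $\mathcal C$ specifies, for each $\lambda$, a set of distributions on strings of length $\mathrm{poly}(\lambda)$. A learner receives i.i.d. observations from some $P\in\mathcal C$ and outputs a generator, whose law we denote by $Q$. It is an *$(\varepsilon,\delta)$-learner* if
$$\Pr\big(\mathrm{TV}(P,Q)>\varepsilon\big)\le\delta\qquad\text{for every }P\in\mathcal C,$$
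and it is *efficient* if it runs in time $\mathrm{poly}(\lambda)$.

We call $\mathcal C$ *$\delta_0$-learnable* if a single algorithm, given $\varepsilon$, is an $(\varepsilon,\delta_0)$-learner with running time $\mathrm{poly}(\lambda,1/\varepsilon)$. We call $\mathcal C$ *strongly learnable* if a single algorithm achieves every $(\varepsilon,\delta)$ in time $\mathrm{poly}(\lambda,1/\varepsilon,\log(1/\delta))$.

Our lower bounds allow non-uniform learners. A *learner of size $T$* is a randomized circuit of size at most $T$ that reads $n\le T$ observations and writes the description of a generator.

### 2.2 Aggregation by Mixing

Candidates can always be combined by running one of them at random. For i.i.d. Bernoulli$(\delta_0)$ variables $\xi_1,\xi_2,\dots$, define
$$\Phi(\delta_0,\varepsilon)=\inf_w\ \Pr\Big(\sum_iw_i\xi_i>\varepsilon\Big),$$
where $w$ ranges over probability vectors of finite length.

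**Proposition 1.** *Let $\mathcal C$ be $\delta_0$-learnable.*

*(a) For all $\gamma,\delta\in(0,1)$, it has a $(\delta_0+\gamma,\delta)$-learner with running time $\mathrm{poly}(\lambda,1/\gamma,\log(1/\delta))$.*

*(b) If $\delta_0$, $\varepsilon'>\varepsilon$ and $\delta>\Phi(\delta_0,\varepsilon)$ are constants, it has an efficient $(\varepsilon',\delta)$-learner.*

Mixing converts failure probability into error. It gives arbitrarily high confidence, but only down to the error floor $\delta_0$.

### 2.3 Aggregation by the Metric Median

A median has no such floor. We use the following form of the argument of Nemirovsky and Yudin (1983), which tolerates approximate comparisons.

**Lemma 2.** *Let $\mu_1,\dots,\mu_k,\mu_*$ be distributions, with $\mathrm{TV}(\mu_i,\mu_*)\le r$ for more than $k/2$ indices. Let $\sim$ be a relation on the indices such that*
$$\mathrm{TV}(\mu_i,\mu_j)\le2r\ \Longrightarrow\ i\sim j\ \Longrightarrow\ \mathrm{TV}(\mu_i,\mu_j)\le r'.$$
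*Then some $i$ satisfies $i\sim j$ for more than $k/2$ indices $j$, and every such $i$ has $\mathrm{TV}(\mu_i,\mu_*)\le r+r'$.*

The Statistical Difference problem asks whether the laws of two given circuits are at distance at most $1/3$ or at least $2/3$.

**Proposition 3.** *If Statistical Difference has a randomized polynomial-time algorithm, then every $\frac13$-learnable class is strongly learnable.*

This problem belongs to the promise version of $\mathsf{AM}$ (see Sahai and Vadhan, 2003), so the hypothesis holds if $\mathsf P=\mathsf{NP}$. Any obstruction to boosting must therefore be computational.

## 3 Impossibility of Confidence Boosting

### 3.1 The Assumption and the Hard Classes

For each $\lambda$, fix a cyclic group of prime order $q\in(2^\lambda,2^{\lambda+1})$, whose description is given to all algorithms. Its elements have unique encodings, which can be recognized and multiplied in time $\mathrm{poly}(\lambda)$. Let $\mathrm{Adv}_\lambda(T)$ be the largest advantage of a randomized circuit of size $T$ in distinguishing $[x,x',xx']$ from $[x,x',x'']$, where $x,x',x''$ are independent and uniform in $\mathbb Z_q$.

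**Assumption 1 (DDH).** *For every polynomial $T$, we have $\mathrm{Adv}_\lambda(T(\lambda))=\mathrm{negl}(\lambda)$.*

Let $m\ge2$ and $d=m+2$. A *key* is a tuple $\kappa=[a,\alpha,\beta]$ with $a\in\mathbb Z_q^d$ and $\alpha,\beta\in\mathbb Z_q$. Its generator $G_\kappa$ draws a *tag* $t\in\mathbb Z_q$ and a scalar $r\in\mathbb Z_q^*$ uniformly, and outputs
$$\big(t,\ [ra],\ [r(\alpha+t\beta)]\big).$$
Two keys are *equivalent* if their exponent vectors differ by a factor in $\mathbb Z_q^*$. Generators with equivalent keys have the same law.

For a list of keys $K=(\kappa_1,\dots,\kappa_m)$, let $P_{K,\kappa}$ be the law of $K$ followed by an output of $G_\kappa$. For $0\le b<m$, define
$$\mathcal C_{m,b}=\big\{P_{K,\kappa}:\ \text{at least }m-b\text{ entries of }K\text{ are equivalent to }\kappa\big\}.$$

Every observation thus displays $m$ candidate generators, of which at most $b$ are wrong. The *guessing learner* reads $K$ from one observation, picks $i$ uniformly, and outputs the generator of $P_{K,\kappa_i}$. It returns exactly the target with probability at least $1-b/m$.

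### 3.2 A Sharp Threshold

**Theorem 4.** *Let $m=m(\lambda)\ge2$ be polynomially bounded.*

*(a) The class $\mathcal C_{m,1}$ has an efficient $(0,1/m)$-learner that uses one observation.*

*(b) Suppose Assumption 1 holds, and let $\varepsilon\le1/m-1/\mathrm{poly}(\lambda)$. For every polynomial-size learner and every $\lambda$, there is $P\in\mathcal C_{m,1}$ such that*
$$\Pr\big(\mathrm{TV}(P,Q)>\varepsilon\big)\ge\frac1m-\mathrm{negl}(\lambda).$$

For $m=3$, zero error is attainable with probability $2/3$, whereas error $0.33$ is not attainable with probability $0.67$. By Proposition 1, error $0.34$ is attainable with probability $1-2^{-\lambda}$. Taking $m$ to be a power of $\lambda$ shows that even an inverse-polynomial failure probability can be irreducible.

The separation persists for other losses, since the learner in part (a) is exact. By Pinsker's inequality, part (b) applies to the requirement $\mathrm{KL}(P\|Q)\le2\varepsilon^2$, which is the criterion of Kearns et al. (1994). It also applies to the Euclidean Wasserstein requirement $W_1(P,Q)\le\varepsilon/2$. Indeed, rounding each coordinate to $\{0,1\}$ gives a generator with total variation error at most $2W_1(P,Q)$.

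The next result treats all confidence levels.

**Theorem 5.** *Fix $\delta_0\in(0,1)$. The class $\mathcal C_{\lambda,\lfloor\delta_0\lambda\rfloor}$ is $\delta_0$-learnable. Under Assumption 1, it has no efficient $(\varepsilon',\delta)$-learner for any constants satisfying*
$$0<\delta_1<\delta_0,\qquad0<\varepsilon'<\varepsilon<1,\qquad\delta<\Phi(\delta_1,\varepsilon).$$
*In particular, it is not $\delta$-learnable for any $\delta<\delta_0$.*

This matches Proposition 1(b), up to arbitrarily small changes in $\delta_0$ and $\varepsilon$.

### 3.3 Reduction of an Arbitrary Learner to a Mixture

Both theorems follow from an average-case statement. Let $B\subseteq\{1,\dots,m\}$ be a random set of bad indices, with any law. Independently and uniformly, draw $h_0,h_1\in\mathbb Z_q^d$, a nonzero $v\in\mathbb Z_q^d$, and $\rho_1,\dots,\rho_m\in\mathbb Z_q^*$. Put $a_i=\rho_iv$ and $\kappa_i=[a_i,\alpha_i,\beta_i]$, where
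$$(\alpha_i,\beta_i)=\begin{cases}(\langle h_0,a_i\rangle,\langle h_1,a_i\rangle),&i\notin B,\\ \text{an independent uniform pair},&i\in B.\end{cases}\tag{1}$$
The target is $P=P_{K,\kappa}$ with $\kappa=[v,\langle h_0,v\rangle,\langle h_1,v\rangle]$. It lies in $\mathcal C_{m,b}$ whenever $|B|\le b$.

Write $h(t)=h_0+th_1$. The learner receives $K$ and $n\ge0$ draws of $G_\kappa$, which have the form
$$(t_j,[s_j],[y_j]),\qquad s_j=r_jv,\qquad y_j=\langle h(t_j),s_j\rangle.\tag{2}$$
We call this the *real experiment*. Its set of *fresh valid outputs* is
$$V=\big\{(K',t,[s],[y]):\ t\notin\{t_1,\dots,t_n\},\ s\ne0,\ y=\langle h(t),s\rangle\big\},$$
where the prefix $K'$ is arbitrary. Since $P(V)\ge1-n/q$,
$$\mathrm{TV}(P,Q)\le\varepsilon\quad\Longrightarrow\quad Q(V)\ge1-\varepsilon-n/q.\tag{3}$$

**Theorem 6.** *There is a constant $C$, depending only on the cost of the group operations, with the following property. For every learner of size $T$, there is a random probability vector $w$ on $\{1,\dots,m\}$, independent of $B$, such that for all $u\ge0$ and $\gamma\in(0,1]$,*
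$$\Pr\big(Q(V)\ge1-u\big)\le\Pr\big(w(B)\le u+\gamma\big)+\nu,$$
*where*
$$\nu=\frac{6(m+n)d}{\gamma}\Big(\mathrm{Adv}_\lambda\big((2Tm\lambda/\gamma)^C\big)+\frac1q\Big).$$

The quantity $w(B)$ is the weight that a blindly chosen mixture places on bad candidates. The theorem says that the error of every efficient learner is, up to $\gamma$ and $\nu$, stochastically at least this large.

The weights cannot be read off in the real experiment, because all good candidates have the same law. The proof passes to an indistinguishable experiment in which $a_1,\dots,a_m$ are linearly independent. There, each fresh valid output can be traced to good keys, although the learner's input reveals nothing about $B$. The tags prevent the learner from manufacturing new outputs out of its observations.

The validity test is the hash proof system of Cramer and Shoup (2002). The unforgeability step adapts the analysis of message authentication codes by Dodis et al. (2012) and Blazy et al. (2014). We give the whole argument in Appendix A.

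### 3.4 Consequences for Unions and Consensus Sampling

**Corollary 7.** *Under Assumption 1, there are two classes, each with an efficient $(0,0)$-learner, whose union has no efficient $(\varepsilon,\delta)$-learner for any constants $\varepsilon,\delta<1/2$.*

Both constants are optimal, because one can mix the two candidates or guess between them. Hanneke et al. (2025) proved a failure of closure under unions for language generation in the limit. That obstruction does not involve running time, whereas the union in Corollary 7 is learnable from few observations given unlimited time.

**Corollary 8.** *Suppose Assumption 1 holds, and fix $m\ge3$ and $\varepsilon<1/m$. Consider algorithms that receive the code of $m$ generators and either return a string or abstain. No polynomial-time algorithm has both of the following properties whenever at least $m-1$ of the generators have a common law:*

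*(i) it returns a string with probability at least an inverse polynomial in the input length;*

*(ii) given that it returns a string, the string lies in the support of the common law with probability at least $1-\varepsilon$.*

Kalai et al. (2025) bound the probability of every unsafe set by a factor $R$ times its average probability under the safe models. Take the unsafe set to be the complement of the common support. Then Corollary 8 excludes every finite $R$, unless the algorithm almost always abstains on some inputs. Running a uniformly random model already has risk at most $1/m$, and nothing efficient is noticeably safer in the worst case.

## 4 Boosting with Variational Encoders

Many generative models have an intractable likelihood but come with an approximate posterior over their latent variables. This section shows how the quality of that approximation controls the cost of boosting.

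### 4.1 Lifted Measures and the Variational Gap

A *model* $M=(p,f)$ consists of a joint probability mass function $p(x,z)$ and an encoder $f(z\mid x)$, both on bit strings. Each is given by a circuit that returns the rational conditional probability of the next bit, with $p$ producing $z$ before $x$. Both can therefore be sampled and evaluated exactly, even if the model was produced by a failed run. Every generator defines such a $p$, with $z$ the outcomes of its coins.

Let $Q$ be the $x$-marginal of $p$, and write $Qf$ for the law $Q(x)f(z\mid x)$. We consider the variational gap in both directions:
$$\Gamma(M)=\mathrm{KL}(p\,\|\,Qf),\qquad\Gamma^{\leftarrow}(M)=\mathrm{KL}(Qf\,\|\,p).$$
The first is minimized when the encoder is trained by maximum likelihood on pairs simulated from $p$. The second is the average slack in the evidence lower bound.

For $\mathbf z=(z^1,\dots,z^N)$, define
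$$\tilde f(\mathbf z\mid x)=\prod_{l=1}^Nf(z^l\mid x),\qquad\tilde p(x,\mathbf z)=\frac1N\sum_{l=1}^Np(x,z^l)\prod_{l'\ne l}f(z^{l'}\mid x),$$
and let $\eta_N(M)=\mathrm{TV}(\tilde p,Q\tilde f)$. Given models $M_1,\dots,M_k$ with a common output space, their *lifted measures* are
$$\Lambda_i(x,\mathbf z_1,\dots,\mathbf z_k)=\tilde p_i(x,\mathbf z_i)\prod_{j\ne i}\tilde f_j(\mathbf z_j\mid x).\tag{4}$$
These measures live on one space and can be sampled and evaluated exactly. The $x$-marginal of $\Lambda_i$ is $Q_i$, whatever the encoders are.

The law $\tilde p$ is the standard extended target of importance sampling (Andrieu et al., 2010; Domke and Sheldon, 2018). Cusumano-Towner and Mansinghka (2017) used such extensions to bound the divergence between two inference algorithms. The next lemma uses a truncation in the manner of Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023).

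**Lemma 9.** *For every model $M$, every $L\ge6$ and every $N\ge1$,*
$$\eta_N(M)\le\min\Big\{\frac{\Gamma(M)}{\log L-1},\ 2\Gamma^{\leftarrow}(M)\Big\}+\sqrt{L/N}.$$

### 4.2 Algorithm for the Median of Lifted Measures

**Algorithm 1.** The input consists of models $M_1,\dots,M_k$ and parameters $\Gamma\ge0$ and $\varepsilon,\delta\in(0,1)$.

1. Set $L=\max\{6,\exp(1+2\Gamma/\varepsilon)\}$ and $N=\lceil4L/\varepsilon^2\rceil$. Form the lifted measures (4).
2. For each pair $(i,j)$, let $\widehat D_{ij}$ be the average of $(1-\Lambda_j/\Lambda_i)_+$ over $\lceil2\varepsilon^{-2}\log(2k^2/\delta)\rceil$ independent draws from $\Lambda_i$.
3. Return an index $\hat\imath$ that maximizes the number of $j$ with $\widehat D_{\hat\imath j}\le9\varepsilon/2$.

**Theorem 10.** *Let $P$ be any distribution. Suppose that more than half of the models satisfy $\mathrm{TV}(Q_i,P)\le\varepsilon$, together with either $\Gamma(M_i)\le\Gamma$ or $\Gamma^{\leftarrow}(M_i)\le\varepsilon/4$. The other models are arbitrary. Then*
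$$\Pr\big(\mathrm{TV}(Q_{\hat\imath},P)\le7\varepsilon\big)\ge1-\delta.$$
*The running time is polynomial in the total size of the models, $1/\varepsilon$, $\log(1/\delta)$ and $\exp(\Gamma/\varepsilon)$.*

Suppose a learner produces such a model with probability $2/3$. By Hoeffding's inequality, running it on $k=\lceil18\log(1/\delta)\rceil$ disjoint samples and applying Algorithm 1 gives error $7\varepsilon$ with probability at least $1-2\delta$.

The lifting also extends consensus sampling. We use Theorems 5.2 and 6.2 of Kalai et al. (2025), which give the following. Let $\mu_1,\dots,\mu_k$ be laws that can be sampled and evaluated, and let $k/2<\sigma\le k$ and $R\ge1$ be integers. Their algorithm performs at most $R$ rounds of rejection sampling. For every index set $S$ of size $\sigma$ and every set $U$, it returns an element of $U$ with probability at most $(R/\sigma)\sum_{i\in S}\mu_i(U)$. It abstains with probability at most $\big(1-\sigma^{-1}\sum_x\min_{i\in S}\mu_i(x)\big)^R$.

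**Corollary 11.** *Run that algorithm on $\Lambda_1,\dots,\Lambda_k$, and keep the $x$-coordinate of its output. For every $S$ of size $\sigma$ and every $U$,*
$$\Pr(x\in U)\le\frac R\sigma\sum_{i\in S}Q_i(U),\qquad\Pr(\text{abstain})\le\bigg(1-\frac1\sigma\Big(\sum_x\min_{i\in S}Q_i(x)-\sum_{i\in S}\eta_N(M_i)\Big)_+\bigg)^R.$$

The safety guarantee thus holds with no assumption on the encoders. Their errors affect only the rate of abstention.

### 4.3 Optimality of the Running Time

A matching exponential lower bound requires exponential hardness. The following assumption is consistent with the best known classical attacks on suitable elliptic-curve groups.

**Assumption 2 (Exponential DDH).** *There is $c_0>0$ such that $\mathrm{Adv}_\lambda(2^{c_0\lambda})\le2^{-c_0\lambda}$ for all large $\lambda$.*

**Theorem 12.** *Under Assumption 2, there is $c>0$ such that the following holds for all large $\lambda$. Let $\varepsilon\in[2^{-c\lambda},1/4]$ be a power of two, and put $\Gamma=4\varepsilon\lambda$. There is a class with these two properties.*

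*(a) A polynomial-time learner, given one observation, outputs a model that satisfies $\Gamma(M)\le\Gamma$ and, with probability at least $2/3$, has marginal exactly $P$.*

*(b) For every learner of size at most $2^{c\Gamma/(4\varepsilon)}$, some $P$ in the class satisfies*
$$\Pr\big(\mathrm{TV}(P,Q)\le\varepsilon\big)\le\frac23+2^{-c\lambda}.$$

Together with Theorem 10, applied at accuracy $\varepsilon/7$, this identifies the worst-case cost of boosting as $\exp(\Theta(\Gamma/\varepsilon))$, up to polynomial factors.

## 5 Conclusion and Future Directions

Under DDH, the success probability is an essential part of the definition of efficient generative learning. Mixing is the best general way to improve it, and neither additional data nor access to the candidates' code helps. A median can be computed when the models have encoders, at a cost governed by their variational gap.

Two questions remain. DDH is false for quantum algorithms, so our lower bounds concern classical learners, and a construction from lattice assumptions could remove this restriction. Our hard classes are also designed for the purpose. It would be useful to know whether the same obstruction occurs for familiar families, such as images of a Gaussian under shallow neural networks.

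## Appendix A. Proof of Theorem 6

Write $A=\mathrm{Adv}_\lambda((2Tm\lambda/\gamma)^C)$. Each distinguisher below performs linear algebra and group operations, runs the learner once, and runs its generator $O(\lambda/\gamma^2)$ times. Its size is therefore within this bound for a suitable $C$. We apply each distinguishing bound for a fixed value of $B$ and then average, so the law of $B$ need not be efficiently samplable.

Define the *ideal experiment* by drawing $v,a_1,\dots,a_m$ independently and uniformly from $\mathbb Z_q^d$, and drawing each $r_j$ uniformly from $\mathbb Z_q$. The keys and observations are still given by (1) and (2), and $V$ is defined as before.

**Step 1: passage to the ideal experiment.** We claim that
$$\Pr_{\rm real}\big(Q(V)\ge1-u\big)\le\Pr_{\rm ideal}\Big(Q(V)\ge1-u-\frac{2\gamma}3\Big)+mdA+\frac{m+n+3}q.\tag{5}$$

Consider the test that draws $\lceil9\lambda/\gamma^2\rceil$ outputs from $Q$ and accepts if a fraction at least $1-u-\gamma/3$ of them lie in $V$. Membership in $V$ is efficiently decidable from $h_0,h_1$ and the tags. By Hoeffding's inequality, each one-sided deviation of size $\gamma/3$ has probability at most $\exp(-2\lambda)\le1/q$. It therefore suffices to show that the acceptance probabilities in the two experiments differ by at most $mdA+(m+n+1)/q$.

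First make $v$, the $\rho_i$ and the $r_j$ uniform with zero allowed. This costs at most $(m+n+1)/q$. Then replace $a_i=\rho_iv$ by an independent uniform vector, one index at a time.

To bound the cost of one replacement, suppose a distinguisher is given $([v],[a_i])$. It chooses $h_0,h_1$ and all other randomness itself. Every group element in (1) and (2) is then either chosen by it or is a known linear function of $v$ or $a_i$ in the exponent. It can thus run the learner and the test. By Lemma 13, each replacement costs at most $dA$. This proves (5).

**Step 2: fresh valid outputs lie in the span of the good keys.** In the ideal experiment, let
$$W_B=\mathrm{span}\{a_i:i\notin B\},\qquad W=\mathrm{span}\{v,a_1,\dots,a_m\}.$$
Let $F$ be the set of elements of $V$ with $s\notin W_B$. We claim that
$$\mathbb E_{\rm ideal}\,Q(F)\le2ndA+\frac{n+1}q.\tag{6}$$

The left side is the probability that one draw $X$ from $Q$ lies in $F$. This event is efficiently decidable from $B$, $h_0,h_1$, the tags and the vectors $a_i$. Indeed, $W_B$ is defined by known linear equations, which can be checked on $[s]$ in the exponent.

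For $0\le j\le n$, let $H_j$ be the ideal experiment with $y_1,\dots,y_j$ replaced by independent uniform elements of $\mathbb Z_q$. We pass from $H_{j-1}$ to $H_j$ in three moves.

*(a) Replace $s_j=r_jv$ by an independent uniform vector, keeping $y_j=\langle h(t_j),s_j\rangle$.* Given $([v],[s_j])$, a distinguisher chooses the $a_i$, $h_0,h_1$ and the remaining randomness. It can then simulate the experiment and decide whether $X\in F$. By Lemma 13, the probability of this event changes by at most $dA$.

*(b) Replace $y_j$ by an independent uniform element.* Since $\dim W\le d-1$, we have $s_j\notin W$ except with probability at most $1/q$. Condition on $B$, $v$, all $a_i$, all $t_l$ and $s_l$, the pairs $(\alpha_i,\beta_i)$ with $i\in B$, and $y_1,\dots,y_{j-1}$. Assume that $s_j\notin W$. The vectors $h_0,h_1$ remain independent and uniform. Regard them as linear forms. Apart from $y_j$, the learner's input depends on them only through their restrictions to $W$.

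Fix $\tau\ne t_j$. The pair $(h(\tau),h(t_j))$ is an invertible linear image of $(h_0,h_1)$, so its two entries are independent and uniform. Condition further on $h(\tau)$ and on the restriction of $h(t_j)$ to $W$. These determine all of the learner's input except $y_j$. They also determine which strings with tag $\tau$ belong to $F$. Since $s_j\notin W$, the value $y_j=\langle h(t_j),s_j\rangle$ is still uniform. Consequently,
$$\Pr(X\in F\text{ and }X\text{ has tag }\tau)$$
is unchanged by the replacement. No element of $F$ has tag $t_j$. Summing over $\tau\ne t_j$ shows that this move costs at most $1/q$ in total.

*(c) Restore $s_j=r_jv$, keeping $y_j$ uniform.* As in (a), this costs at most $dA$.

In $H_n$, the learner's input depends on $h_0,h_1$ only through their restrictions to $W_B$. Condition on $B$, the input, the output $X=(K',t,[s],[y])$, the vector $h_1$, and the restriction of $h_0$ to $W_B$. If $s\notin W_B$, then $\langle h_0,s\rangle$ is uniform, so $y=\langle h(t),s\rangle$ has probability $1/q$. Hence $\Pr_{H_n}(X\in F)\le1/q$. Adding the costs of the $n$ transitions gives (6).

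**Step 3: extraction of the weights.** In the ideal experiment, let $I$ be the event that $v,a_1,\dots,a_m$ are linearly independent. It is independent of $B$, and
$$\Pr(I^c)\le\sum_{i=0}^mq^{i-d}\le\frac2{q^2}\le\frac1q.$$
Fix $B$ and any linearly independent values of these vectors. A uniform linear form takes independent uniform values on linearly independent vectors. Hence the $m+1$ pairs
$$(\langle h_0,v\rangle,\langle h_1,v\rangle),\quad(\alpha_1,\beta_1),\ \dots,\ (\alpha_m,\beta_m)$$
are independent and uniform, whatever $B$ is. The learner's input is a function of these pairs, the fixed vectors, and the independent variables $t_j,r_j$. Thus, conditionally on $I$, the tuple $(a_1,\dots,a_m,Q)$ is independent of $B$.

On $I$, assign an index to each string as follows. If the string has the form $(K',t,[s],[y])$ with $s=\sum_ic_ia_i\ne0$, its index is the least $i$ with $c_i\ne0$. Every other string has index 1. Let $w$ be the law of the index under $Q$. Conditionally on $I$, the vector $w$ is independent of $B$, and $B$ has its original law. This conditional law of $(w,B)$ is the one in the theorem.

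An element of $V\setminus F$ has $s\in W_B\setminus\{0\}$, so its index is not in $B$. Therefore, on $I$,
$$Q(V)\le Q(F)+1-w(B).$$
By Markov's inequality and (6),
$$\begin{aligned}\Pr_{\rm ideal}\Big(Q(V)\ge1-u-\frac{2\gamma}3\Big)&\le\Pr(I^c)+\Pr\big(Q(F)>\gamma/3\big)+\Pr\big(w(B)\le u+\gamma\mid I\big)\\&\le\frac1q+\frac3\gamma\Big(2ndA+\frac{n+1}q\Big)+\Pr\big(w(B)\le u+\gamma\mid I\big).\end{aligned}$$
Combined with (5), the error terms sum to at most
$$\frac1\gamma\Big(6(m+n)dA+\frac{m+4n+7}q\Big)\le\nu.\qquad\blacksquare$$

## Appendix B. Proofs of Theorems 4 and 5 and Corollaries 7 and 8

Suppose first that $B=\{J\}$, with $J$ uniform on $\{1,\dots,m\}$. Every probability vector has an entry that is at least $1/m$, and $w$ is independent of $J$. Theorem 6 therefore gives
$$\Pr\big(Q(V)\ge1-u\big)\le1-\frac1m+\nu\qquad\text{whenever }u+\gamma<\frac1m.\tag{7}$$

**Proof of Theorem 4.** The guessing learner gives part (a). For part (b), take $B=\{J\}$, so that the target always belongs to $\mathcal C_{m,1}$. Put $\gamma=(1/m-\varepsilon)/2$ and $u=\varepsilon+n/q$. For large $\lambda$ we have $u+\gamma<1/m$, and $\nu$ is negligible by Assumption 1. By (3) and (7), the failure probability averaged over the target is at least $1/m-\nu$. Some target attains at least this average. $\blacksquare$

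**Proof of Theorem 5.** The guessing learner shows that the class is $\delta_0$-learnable. For the lower bound, let $m=\lambda$, and put each index in $B$ independently with probability $\delta_1$. By Hoeffding's inequality, the target lies in the class except with probability at most $\exp(-2(\delta_0-\delta_1)^2\lambda)$.

Take an efficient $(\varepsilon',\delta)$-learner, cut off at its time bound on all inputs. Apply (3) and Theorem 6 with $\gamma=(\varepsilon-\varepsilon')/2$. For large $\lambda$,
$$1-\delta\le\Pr\big(w(B)\le\varepsilon\big)+\mathrm{negl}(\lambda)\le1-\Phi(\delta_1,\varepsilon)+\mathrm{negl}(\lambda),$$
where the second inequality follows by conditioning on $w$. Hence $\delta\ge\Phi(\delta_1,\varepsilon)$.

Finally, a variable in $[0,1]$ with mean $\delta_1$ exceeds $\varepsilon$ with probability at least $\delta_1-\varepsilon$. Thus $\Phi(\delta_1,\varepsilon)\ge\delta_1-\varepsilon$. Given $\delta<\delta_0$, choose $\delta_1<\delta_0$ and $\varepsilon>0$ with $\delta_1-\varepsilon>\delta$. This proves the last assertion. $\blacksquare$

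**Proof of Corollary 7.** Let $m=2$. For $i=1,2$, let $\mathcal C^{(i)}$ consist of all distributions $P_{K,\kappa_i}$. Reading $K$ from one observation learns $\mathcal C^{(i)}$ exactly. The union of the two classes is $\mathcal C_{2,1}$, so Theorem 4 applies. $\blacksquare$

**Proof of Corollary 8.** Suppose such an algorithm exists. Use the real experiment with $B=\{J\}$ and $n=0$. Given $K$, form the generator that runs the algorithm on $G_{\kappa_1},\dots,G_{\kappa_m}$ until it returns a string, and then prefixes $K$. By (i), we may stop after polynomially many attempts and fail with probability at most $\exp(-\lambda)$.

The common law is that of $G_\kappa$. Every string in its support, once prefixed with $K$, lies in $V$. By (ii), we always have $Q(V)\ge1-\varepsilon-\exp(-\lambda)$. For large $\lambda$, this contradicts (7) with $\gamma=(1/m-\varepsilon)/2$. $\blacksquare$

## Appendix C. Proofs of Lemma 9, Theorem 10 and Corollary 11

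**Proof of Lemma 9.** Let $\omega=p/(Qf)$, with $\omega=\infty$ where the denominator vanishes. Expectations below are under $Qf$ or $Q\tilde f$. On the support of $Q\tilde f$, the ratio $\tilde p/(Q\tilde f)$ equals $N^{-1}\sum_l\omega(x,z^l)$. Hence
$$\eta_N(M)=\mathbb E\Big(1-\frac1N\sum_l\omega(x,z^l)\Big)_+.$$
Put $\omega_L=\omega\mathbf 1\{\omega\le L\}$ and $\mu(x)=\mathbb E[\omega_L\mid x]\le1$. Then $\mathbb E[1-\mu(x)]=p(\omega>L)$ and $\mathrm{Var}(\omega_L\mid x)\le L$. The $z^l$ are conditionally independent given $x$, so
$$\eta_N(M)\le\mathbb E[1-\mu(x)]+\mathbb E\Big|\mu(x)-\frac1N\sum_l\omega_L(x,z^l)\Big|\le p(\omega>L)+\sqrt{L/N}.$$

It remains to bound $p(\omega>L)$. If $\Gamma(M)<\infty$, then $\mathbb E\omega=1$ and $\Gamma(M)=\mathbb E[\omega\log\omega-\omega+1]$. The integrand is nonnegative, and it is at least $\omega(\log L-1)$ when $\omega>L$. This gives $p(\omega>L)\le\Gamma(M)/(\log L-1)$.

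In the other direction,
$$\Gamma^{\leftarrow}(M)=\mathbb E[\omega-1-\log\omega]+p(\omega=\infty).$$
This integrand is also nonnegative, and it is at least $\omega/2$ when $\omega\ge6$. This gives $p(\omega>L)\le2\Gamma^{\leftarrow}(M)$. $\blacksquare$

**Proof of Theorem 10.** Define
$$\Lambda_*=P\prod_{j=1}^k\tilde f_j,\qquad\Lambda_i^0=Q_i\prod_{j=1}^k\tilde f_j.$$
Appending the same conditional law to two distributions preserves their total variation distance. Hence
$$\mathrm{TV}(\Lambda_i,\Lambda_i^0)=\eta_N(M_i),\qquad\mathrm{TV}(\Lambda_i^0,\Lambda_*)=\mathrm{TV}(Q_i,P).\tag{8}$$
For each model satisfying the hypothesis, Lemma 9 and the choice of $L$ and $N$ give $\eta_N(M_i)\le\varepsilon/2+\varepsilon/2$. Thus more than half of the $\Lambda_i$ lie within $2\varepsilon$ of $\Lambda_*$.

The variable averaged in $\widehat D_{ij}$ lies in $[0,1]$ and has mean $\mathrm{TV}(\Lambda_i,\Lambda_j)$. By Hoeffding's inequality and a union bound, all the estimates have error at most $\varepsilon/2$ with probability at least $1-\delta$. On this event, the relation $\widehat D_{ij}\le9\varepsilon/2$ satisfies the hypothesis of Lemma 2 with $r=2\varepsilon$ and $r'=5\varepsilon$. Therefore $\mathrm{TV}(\Lambda_{\hat\imath},\Lambda_*)\le7\varepsilon$, and taking $x$-marginals gives the error bound.

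Sampling or evaluating a lifted measure takes time polynomial in $N$ and the total size of the models. Since $N=O(\varepsilon^{-2}\exp(2\Gamma/\varepsilon))$, the bound on the running time follows. $\blacksquare$

**Proof of Corollary 11.** The first inequality holds because $\Lambda_i(x\in U)=Q_i(U)$. For the second, sum the pointwise inequality
$$\min_{i\in S}\Lambda_i\ge\min_{i\in S}\Lambda_i^0-\sum_{i\in S}(\Lambda_i^0-\Lambda_i)_+$$
over the lifted space. By (8), the right side sums to $\sum_x\min_{i\in S}Q_i(x)-\sum_{i\in S}\eta_N(M_i)$. Now apply the quoted abstention bound. $\blacksquare$

## Appendix D. Proof of Theorem 12

Let $\theta=4\varepsilon$, and let $\star$ be a new symbol. For $P=P_{K,\kappa}\in\mathcal C_{3,1}$, define $P^\theta$ to be a draw from $P$ with probability $\theta$, and the string $(K,\star)$ otherwise. The class consists of all these distributions.

**Part (a).** The learner reads $K$ and picks a key $\kappa_i$ uniformly. Its model has latent variable $z=(\zeta,t,r)$, where $\zeta$ is Bernoulli$(\theta)$. If $\zeta=0$, then $t=r=0$ and $x=(K,\star)$. If $\zeta=1$, then $t$ and $r$ are the random choices of $G_{\kappa_i}$, and $x$ is $K$ followed by the resulting output. The marginal is $P^\theta$ with probability at least $2/3$.

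The encoder reads $\zeta$ and $t$ from $x$. It sets $r=0$ if $\zeta=0$, and draws $r$ uniformly from $\mathbb Z_q^*$ otherwise. The ratio $p(z\mid x)/f(z\mid x)$ equals 1 in the first case and is at most $q-1$ in the second. For $\lambda\ge3$, it follows that
$$\Gamma(M)\le\theta\log(q-1)\le4\varepsilon\lambda.$$

**Part (b).** Note that $2^{c\Gamma/(4\varepsilon)}=2^{c\lambda}$. From a learner of this size, construct a learner for $\mathcal C_{3,1}$ as follows. Replace each observation independently by $(K,\star)$ with probability $1-\theta$, and run the given learner to obtain $Q$. Let $E$ be the set of strings that do not end in $\star$. Output the generator $Q'$ that draws from $Q$ until it lands in $E$, making at most $\lceil\lambda/\varepsilon\rceil$ attempts.

Suppose $\mathrm{TV}(P^\theta,Q)\le\varepsilon$. Then $Q(E)\ge3\varepsilon$, and Lemma 14 gives $\mathrm{TV}(P,Q(\cdot\mid E))\le\varepsilon/\theta=1/4$. Hence
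$$\mathrm{TV}(P,Q')\le\frac14+\exp(-3\lambda)\le0.3.$$

Apply (3) and (7) to the new learner, with $m=3$, $u=0.3+n/q$ and $\gamma=0.01$. Its size is at most $2^{O(c\lambda)}\mathrm{poly}(\lambda)$, and $n\le2^{c\lambda}$. For sufficiently small $c$ and large $\lambda$, we have $u+\gamma<1/3$, and Assumption 2 gives
$$\nu\le3000\,(3+2^{c\lambda})(2^{-c_0\lambda}+2^{-\lambda})\le2^{-c\lambda}.$$
The success probability of the given learner, averaged over the target, is therefore at most $2/3+2^{-c\lambda}$. Some target attains at most this average. $\blacksquare$

## Appendix E. Auxiliary Lemmas

**Proof of Lemma 2.** Call $i$ good if $\mathrm{TV}(\mu_i,\mu_*)\le r$. Any two good indices are related, so each good index is related to more than $k/2$ indices. Conversely, an index $i$ that is related to more than $k/2$ indices is related to some good $j$. The triangle inequality gives $\mathrm{TV}(\mu_i,\mu_*)\le r'+r$. $\blacksquare$

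The next two facts are standard.

**Lemma 13.** *Let $v,a\in\mathbb Z_q^d$ and $\rho\in\mathbb Z_q$ be independent and uniform. A circuit of size $T$ distinguishes $([v],[\rho v])$ from $([v],[a])$ with advantage at most $d\cdot\mathrm{Adv}_\lambda(T+\mathrm{poly}(d,\lambda))$.*

**Proof.** Replace the coordinates of $\rho v$ by uniform elements, one at a time. For coordinate $l$, use the three entries of a DDH challenge as $[\rho]$, as $[v_l]$, and as coordinate $l$ of the second vector. Choose the other $v_{l'}$ directly. Fill the coordinates $l'<l$ of the second vector uniformly, and the coordinates $l'>l$ with $[\rho]^{v_{l'}}$. The two challenge distributions produce the two adjacent hybrids. $\blacksquare$

**Lemma 14.** *If $P(E),Q(E)>0$, then*
$$\mathrm{TV}\big(P(\cdot\mid E),Q(\cdot\mid E)\big)\le\frac{\mathrm{TV}(P,Q)}{\max\{P(E),Q(E)\}}.$$

**Proof.** By symmetry, assume $P(E)\ge Q(E)$. Then
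$$\sum_{x\in E}\Big(\frac{P(x)}{P(E)}-\frac{Q(x)}{Q(E)}\Big)_+\le\sum_{x\in E}\frac{(P(x)-Q(x))_+}{P(E)}\le\frac{\mathrm{TV}(P,Q)}{P(E)}.\qquad\blacksquare$$

## Appendix F. Proofs of Propositions 1 and 3

**Proof of Proposition 1.** Run the learner with accuracy $r$ on $k$ disjoint samples. The runs fail independently, each with probability at most $\delta_0$. Their failure indicators can therefore be coupled below i.i.d. Bernoulli$(\delta_0)$ variables $\xi_i$. By convexity,
$$\mathrm{TV}\Big(P,\sum_iw_iQ_i\Big)\le r+\sum_iw_i\xi_i.$$
For (a), take $r=\gamma/2$, $k=\lceil2\gamma^{-2}\log(1/\delta)\rceil$ and uniform weights, and apply Hoeffding's inequality. For (b), take $r=(\varepsilon'-\varepsilon)/2$, and choose $w$ with $\Pr(\sum_iw_i\xi_i>\varepsilon)<\delta$. Use a rational probability vector within $\ell_1$ distance $r$ of $w$. $\blacksquare$

**Proof of Proposition 3.** Put $N=\lceil16/\varepsilon^2\rceil$ and $r=1/(8N)$. Run the learner with accuracy $r$ on $k=\lceil18\log(2/\delta)\rceil$ disjoint samples. More than half of the runs succeed, except with probability at most $\delta/2$.

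If $\mathrm{TV}(Q_i,Q_j)\le2r$, then the $N$-fold products are at distance at most $2Nr=1/4$. If $\mathrm{TV}(Q_i,Q_j)>\varepsilon/2$, apply Hoeffding's inequality to a set attaining this distance. The products are then at distance at least $1-2\exp(-N\varepsilon^2/8)>0.72$. Both bounds leave room to replace rational coins by fair coins.

Run the Statistical Difference algorithm on each pair of products, with its error reduced to $\delta/(2k^2)$ by repetition. Declare $i\sim j$ if it reports that the pair is close. With overall probability at least $1-\delta$, Lemma 2 applies with $r'=\varepsilon/2$. It yields a generator with error at most $r+\varepsilon/2\le\varepsilon$. $\blacksquare$
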